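# On the Number of Covert Attackers Needed Against Unknown Supervisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary knows the plant and a finite set of observations of the closed-loop system, but not the supervisor. Earlier work decides whether one attacker is covert and damage-reachable against every safe supervisor consistent with the observations. We ask for the least number $\kappa$ of attackers such that each of these supervisors falls to one of them. Equivalently, an insider who knows the supervisor has to leak $\lceil\log_2\kappa\rceil$ bits. We assume that controllable events are observable and that the attacker completes every attack operation. We show that $\kappa\le 2$ is decidable, whereas no algorithm distinguishes $\kappa\le 3$ from $\kappa=\infty$. The latter holds for sensor replacement/deletion attacks on fully observable plants with three events, even if every safe consistent supervisor is vulnerable. If the attacker can actuate every controllable event that it can conceal, then $\kappa\le k$ is decidable for every $k$. If it attacks only the sensor readings of uncontrollable events, then $\kappa$ satisfies a min-max formula and is computable, whether finite or infinite.

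*Index terms:* discrete-event system, covert attack, unknown supervisor, insider, decidability.

## I. Introduction

A covert attacker tries to steer a supervised discrete-event system into a damage state without alerting the monitor beforehand. When the supervisor is known, such attackers can be synthesized for sensor attacks [4], [5] and for actuator attacks [6].

Tai, Lin, Zhu and Su [1], [2] point out that usually only an insider has this knowledge, and they replace it by a finite set $O$ of observations. Improving on the heuristic of [3], they decide whether a single attacker succeeds against all the safe supervisors consistent with $O$. The associated verification problem is studied in [7], again for a single attacker.

These works cover two extremes: the adversary is told everything about the supervisor, or it is told nothing. We ask how much it has to be told. Suppose that an insider sends one of $k$ agreed messages, after which the adversary launches the corresponding attacker. Let $\kappa$ be the least $k$ for which this always works. It measures the gap between the two extremes, and the existence question of [1] is whether $\kappa=1$. To our knowledge, $\kappa$ has not been studied.

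We keep the assumptions stated in [1]. In particular, controllable events are observable and every attack operation is completed (see Remark III.1). Our contributions are the following.

- It is decidable whether $\kappa\le2$, and the two attackers can be synthesized (Theorem IV.1).
- No algorithm distinguishes $\kappa\le3$ from $\kappa=\infty$ (Theorem V.1). Thus $\kappa\le k$ is decidable exactly for $k\le2$, and the finiteness of $\kappa$ is undecidable.
- The reduction uses one *maskable* event, that is, a controllable event that the attacker can conceal but cannot actuate. Without maskable events, $\kappa\le k$ is decidable for all $k$ (Theorem IV.2).
- For sensor attacks on uncontrollable events only, $\kappa$ is the number of rounds of an attack-and-patch iteration whose termination is decidable (Theorems IV.3 and IV.4).

The nearest notion that we know is explorability [8], which builds on population control [9]. There, $k$ runs of an automaton are built online and one of them must accept. For finite words, both $k$-explorability and the existence of such a $k$ are decidable. Coverage games [10] also give one player several agents. Our attackers differ in that each sees only a part of the supervisor's behavior. Incomparable views are a classical source of undecidability [11], and we borrow from [12] the idea of testing two agents on neighboring cells of a tiling. What we add is a way to stage this test against one centralized supervisor, and to repeat it so that it defeats any finite number of attackers.

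In practice, longer observation is no substitute for the insider. Observations show that an event is enabled, but never that it is disabled. In our running example the adversary may already have seen every run and still lack one bit.

Section II collects the tools, and Section III describes the models. Section IV gives the synthesis results, Section V proves undecidability, and Section VI concludes.

## II. Preliminaries

The plant is a finite automaton $G=(Q,\Sigma,\xi,q^{init})$ with a set $Q_d$ of deadlocked damage states. The controllable and observable events satisfy $\Sigma_c\subseteq\Sigma_o$. Let $P_o$ be the natural projection and $L_o=P_o(L(G))$. The attacker can replace or delete the *compromised* events $\Sigma_{s,a}\subseteq\Sigma_o$, and can enable or disable the events of $\Sigma_{c,a}\subseteq\Sigma_c$. The maskable events are those of $(\Sigma_c\cap\Sigma_{s,a})-\Sigma_{c,a}$.

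A *decision* is a word in $\Sigma_o^*\Sigma_c$. We write $\mathrm{dec}(w)$ for the set of decisions that are prefixes of $w$.

We regard $\Sigma_o^*$ as a tree and use monadic second-order logic (MSO) over it. Regular sets are MSO-definable. We need three known results.

*Fact 1 (Rabin; see [13]).* MSO formulas and nondeterministic parity tree automata are effectively equivalent, and satisfiability is decidable. A satisfiable formula has a computable solution consisting of regular sets. In particular, a set defined in MSO from regular parameters is effectively regular.

*Fact 2 (Bojańczyk [14]).* Let $\mathsf BX\,\chi$ mean that the finite sets $X$ satisfying $\chi$ have bounded size. For MSO formulas $\psi,\chi$ and a tuple $Z$ of set variables, the truth of $\exists Z\,(\psi(Z)\wedge\mathsf BX\,\chi(X,Z))$ in the tree is decidable.

*Fact 3 (Gurevich and Koryakov [16]).* A tile set is a finite set $T$ with horizontal and vertical adjacency relations $R_\to,R_\uparrow\subseteq T^2$. No algorithm accepts all tile sets that have a doubly periodic tiling of the plane and rejects all those that have no tiling.

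## III. Component Models Under Sensor-Actuator Attack

We describe the closed loop of [1] by languages. The supervisor issues a command initially and after each report that it receives. The command is used until the next observable event. After a deletion no command is in force, so only uncontrollable events can occur. The monitor halts the system once the reported word leaves $P_o(L(G\|S))$. The attacker sees the events of $\Sigma_o$, but not the commands.

### A. Unknown supervisor

Let $O\ni\varepsilon$ be finite and prefix-closed. A finite-state supervisor $S$ is *safe* if $G\|S$ avoids $Q_d$, and *consistent* if $O\subseteq P_o(L(G\|S))$. As in [1], we assume that a safe consistent supervisor exists.

Let $E^\downarrow$ be the set of decisions in $O$. Let $E^\uparrow$ be the regular set of decisions $v$ such that no string leading to $Q_d$ has its projection in $v(\Sigma_o-\Sigma_c)^*$. Put
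$$\mathcal E=\{E\text{ regular}: E^\downarrow\subseteq E\subseteq E^\uparrow\}.$$

*Proposition III.1.* For $E\in\mathcal E$, the supervisor that enables $\sigma\in\Sigma_c$ after $w$ iff $w\sigma\in E$ is safe and consistent. Every safe consistent supervisor agrees with one of these on all words accepted by its monitor.

*Proof:* Since $\Sigma_c\subseteq\Sigma_o$, the supervisor given by $E$ permits $s\in L(G)$ iff $\mathrm{dec}(P_o(s))\subseteq E$. This gives consistency. A string leading to $Q_d$ contains a controllable event, because a safe supervisor exists. Its last decision lies outside $E^\uparrow$, which gives safety.

Conversely, given $S$, let $E$ consist of the decisions $w\sigma$ such that the monitor accepts $w$ and $S$ enables $\sigma$ after $w$. This set is regular. It contains $E^\downarrow$ by consistency and lies in $E^\uparrow$ by safety. ∎

Commands are issued only after accepted words, so we identify the supervisors with the members of $\mathcal E$.

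### B. Sensor-actuator attacker

A *move* $(\sigma,\rho)$ consists of an event $\sigma\in\Sigma_o$ and its report $\rho$. We require $\rho\in\Sigma_{s,a}\cup\{\varepsilon\}$ if $\sigma\in\Sigma_{s,a}$, and $\rho=\sigma$ otherwise. For a sequence $h=(\sigma_1,\rho_1)\cdots(\sigma_n,\rho_n)$, put $w(h)=\rho_1\cdots\rho_n$ and $w^-(h)=\rho_1\cdots\rho_{n-1}$. We call $h$ a *history* if

1. $\sigma_1\cdots\sigma_n\in L_o$ and $w^-(h)\in L_o$, and
2. $\sigma_{i+1}\notin\Sigma_c$ whenever $i<n$ and $\rho_i=\varepsilon$.

The event $\sigma$ is *possible* after $h$ if $h(\sigma,\sigma)$ is a history.

*Definition III.1 (Attacker).* An attacker is a nonempty, regular, prefix-closed set $A$ of histories with the following property: if $h\in A$ and $\sigma\notin\Sigma_{c,a}$ is possible after $h$, then $h(\sigma,\rho)\in A$ for some $\rho$.

*Remark III.1.* It is assumed in [1] that an attack operation is instantaneous and is completed, and Definition III.1 enforces this. The automata of [1], taken alone, would also let the attacker freeze the plant by withholding the event $stop$ forever. We exclude such attackers, and Section V depends on this.

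We also let the plant execute a compromised event that the monitor does not expect, although the automaton $BT(S)^A$ of [1] has no such transition outside $\Sigma_{c,a}$. Nothing depends on this second choice. The other reading only adds a regular condition on histories, which is met by all runs considered in Section V.

### C. Closed-loop behavior

A history $h$ *occurs* under $E$ iff $E$ contains
$$N(h)=\mathrm{dec}(w^-(h))\cup\{\rho_1\cdots\rho_{i-1}\sigma_i: i\le n,\ \sigma_i\in\Sigma_c-\Sigma_{c,a}\}.$$
The first part says that the monitor has not halted earlier. The second says that the executed events were enabled.

Call $h$ *damaging* in either of two cases.

- A string with projection $\sigma_1\cdots\sigma_n$ that ends in $\sigma_n$ leads to $Q_d$. Then put $N^d(h)=N(h)$.
- The first case fails, some other string with this projection leads to $Q_d$, and $w(h)\in L_o$. Then put $N^d(h)=N(h)\cup\mathrm{dec}(w(h))$.

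Thus $A$ is damage-reachable against $E$, or *damages* $E$, iff $N^d(h)\subseteq E$ for some damaging $h\in A$. This property is monotone in both $A$ and $E$.

Let $F(h)=\{w(h)\}$ if $\rho_n\in\Sigma_c$ and $w(h)\in L_o$, and let $F(h)=\varnothing$ otherwise. Put
$$C(h)=\{E\in\mathcal E: N(h)\subseteq E,\ F(h)\cap E=\varnothing\}.$$
A nonempty history $h$ is a *threat* if

- the plant can be outside $Q_d$ immediately after $\sigma_n$,
- $w(h)\notin L_o$ or $F(h)\ne\varnothing$, and
- $C(h)\neq\varnothing$.

For a threat, $C(h)$ is the set of supervisors under which $h$ occurs and its last report is rejected. Its least member is $E^\downarrow\cup N(h)$. We say that $E$ *exposes* $A$ if $E\in C(h)$ for some threat $h\in A$. Otherwise $A$ is *covert* against $E$.

Every decision in $N(h)\cup F(h)$ has the form $u\sigma$ with $u$ a prefix of $w^-(h)$. Put
$$N_0(h)=\{\sigma: w^-(h)\sigma\in N(h)\},\qquad F_0(h)=\{\sigma: w^-(h)\sigma\in F(h)\}.$$
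The *signature* of $h$ is $\mathrm{sig}(h)=(w^-(h),N_0(h),F_0(h))$. A set of signatures is coded by finitely many subsets of the tree.

We fix a deterministic finite automaton $\mathcal D$ over moves. Its state after $h$ tells the last move, $N_0(h)$, $F_0(h)$, and whether $h$ is a history, a threat, or damaging of either kind. It is obtained by tracking the plant's state estimates along the true events, and running automata for $L_o$, $E^\downarrow$ and $E^\uparrow$ along the reports.

**Example III.1.** Let $G$ be the fully observable tree whose maximal strings are $aec$, $b_1ec$, $b_2ee$ and $b_2ece$. Damage occurs after $b_1ec$ and $b_2ee$. Let $\Sigma_c=\{b_1,b_2,c\}$, $\Sigma_{c,a}=\{b_1,b_2\}$, $\Sigma_{s,a}=\{a,b_1,b_2\}$ and $O=\{\varepsilon,a,ae\}$.

Let $A_i$ enable $b_i$, disable $b_{3-i}$, and report the first event as $a$. Then $A_1$ has no threat, and it damages $E$ iff $aec\in E$. The attacker $A_2$ damages every $E$, and it is exposed iff $aec\in E$.

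## IV. Synthesis of Covers Against Unknown Supervisors

*Definition IV.1 (Cover).* An attacker *succeeds* against $E$ if it is covert against $E$ and damages $E$. The supervisor $E$ is *vulnerable* if some attacker succeeds against it. A *cover* is a set of attackers such that against every $E\in\mathcal E$ some member succeeds. Let $\kappa$ be the least size of a finite cover, or $\infty$ if there is none.

**Problem 1:** Given $G$, $O$, the attack constraint and $k$, decide whether $\kappa\le k$, and if so synthesize a cover of size at most $k$.

**Example IV.1.** In Example III.1, $\{A_1,A_2\}$ is a cover. An attacker that damages $E=\varnothing$ must allow the move $(b_2,a)$, and it is then exposed by $\{aec\}$. Hence $\kappa=2$. If $\varnothing$ is the deployed supervisor, then $O$ is already the entire observable behavior.

### A. Main idea

Histories are not nodes of the tree of reported words, so MSO cannot quantify over attackers directly. We quantify over the signatures of their threats instead. Once these are fixed, each attacker is found by solving its own safety game. Signatures carry enough information in two cases: when there are two attackers, and when no event is maskable.

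### B. Solution methodology

**Step 1: Attackers with constrained threats**

Let $\theta(X,Y,x,Z)$ be an MSO formula, where $Z$ is a tuple of set parameters. An attacker *obeys* $\theta$ at $Z$ if $\theta(N(h),F(h),w^-(h),Z)$ holds for each of its threats $h$.

*Proposition IV.1.* One can compute MSO formulas $\mathrm{Ex}_\theta(Z)$ and $\mathrm{Dam}_\theta(E,Z)$ with the following properties for all regular $Z$.

1. $\mathrm{Ex}_\theta(Z)$ holds iff some attacker obeys $\theta$ at $Z$.
2. In that case there is a computable greatest such attacker $A_\theta(Z)$. It damages $E\in\mathcal E$ iff $\mathrm{Dam}_\theta(E,Z)$ holds.

*Proof:* Code $(X,Y,x)$ by giving each node $u$ the label $(\{\sigma:u\sigma\in X\},\{\sigma:u\sigma\in Y\},[u=x])$. Take a tree automaton $\mathcal T$ for $\theta$ that reads these labels and $Z$. For $(N(h),F(h),w^-(h))$, all labels off the path to $w^-(h)$ are blank.

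Consider the partial runs of $\mathcal T$ that treat $w^-(h)$ as a leaf and are accepting on all remaining infinite branches. Let $U(h)$ be the set of states that they assign to $w^-(h)$. The *position* of $h$ consists of the node $w^-(h)$, the set $U(h)$, and the state of $\mathcal D$.

When a move is appended to $h$, the node becomes $w(h)$. If the node does not change, neither does $U$. Otherwise the old node receives its final label $(N_0(h)\cup(\{\rho_n\}\cap\Sigma_c),\varnothing,0)$. The new set $U$ is then obtained by one transition of $\mathcal T$. For this we only need to know from which states $\mathcal T$ accepts the blank subtrees at the other children. This is an MSO property of those children and $Z$. In the same way, the position determines whether $\theta$ holds for $h$.

Hence the successor functions on positions are MSO-definable from $Z$. So is the set of *bad* positions, which are the threats violating $\theta$.

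Call a set of positions *closed* if it contains no bad position and, at each of its members, every possible $\sigma\notin\Sigma_{c,a}$ has a report leading back into the set. The union $W$ of all closed sets is closed and MSO-definable. The positions of an obeying attacker form a closed set.

Conversely, suppose that the initial position lies in $W$. Then the histories that stay in $W$ form an obeying attacker, which is effectively regular by Fact 1. It contains every obeying attacker.

Let $\mathrm{Ex}_\theta$ say that the initial position lies in $W$. The decisions that a move adds to $N(h)$ are determined by the position and the move. The extra decision of $N^d(h)$, if any, is determined by the last position. Let $\mathrm{Dam}_\theta$ say that a damaging position is reachable inside $W$ with all these decisions in $E$. ∎

**Step 2: Covers of size two**

*Proposition IV.2.* Two attackers form a cover iff they can be numbered so that

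(i) $A_1$ damages $E^\downarrow$;

(ii) $C(h_1)\cap C(h_2)=\varnothing$ for all threats $h_1\in A_1$ and $h_2\in A_2$;

(iii) $A_2$ damages $E^\downarrow\cup N(h)$ for every threat $h\in A_1$.

*Proof:* In a cover, some member succeeds against $E^\downarrow$. Call it $A_1$. No supervisor exposes both members, which is (ii). For a threat $h\in A_1$, the supervisor $E^\downarrow\cup N(h)$ exposes $A_1$, which gives (iii).

Conversely, $A_1$ damages every $E$ by (i). If $E\in C(h)$ for a threat $h\in A_1$, then $A_2$ is covert against $E$ by (ii) and damages $E$ by (iii). ∎

Condition (ii) compares two histories. We now replace it by conditions on one history at a time. A threat $h$ *respects* a set $Z$ of signatures if, for every $(u,\alpha,\beta)\in Z$ such that $u$ is not a proper extension of $w^-(h)$,
$$u\beta\cap N(h)\ne\varnothing\quad\text{or}\quad\big(u=w^-(h)\text{ and }F_0(h)\cap\alpha\neq\varnothing\big).$$

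*Proposition IV.3.* Let $g,h$ be threats such that $w^-(g)$ is not a proper extension of $w^-(h)$. Then $C(g)\cap C(h)=\varnothing$ iff $h$ respects $\{\mathrm{sig}(g)\}$.

*Proof:* The two sets meet iff both contain $E^\downarrow\cup N(g)\cup N(h)$. So they are disjoint iff $F(g)$ meets $N(h)$ or $F(h)$ meets $N(g)$. The former is the first alternative above. The latter forces $w^-(h)$ to be a prefix of $w^-(g)$, and hence equal to it. It is therefore the second alternative. ∎

*Theorem IV.1.* Problem 1 is solvable for $k\le2$.

*Proof:* For $k=1$, take $\theta$ to be false and test $\mathrm{Ex}_\theta\wedge\mathrm{Dam}_\theta(E^\downarrow)$.

For $k=2$, let $Z=(Z_1,Z_2)$ range over pairs of sets of signatures. Define two MSO conditions on a threat $h$, in this order:

- $\theta_2$: $\mathrm{sig}(h)\in Z_2$, and $h$ respects $Z_1$.
- $\theta_1$: $\mathrm{sig}(h)\in Z_1$, $h$ respects $Z_2$, and $\mathrm{Dam}_{\theta_2}(E^\downarrow\cup N(h),Z)$.

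We claim that $\kappa\le2$ iff the formula
$$\Psi(Z)=\mathrm{Ex}_{\theta_1}(Z)\wedge\mathrm{Ex}_{\theta_2}(Z)\wedge\mathrm{Dam}_{\theta_1}(E^\downarrow,Z)$$
is satisfiable.

Suppose that $A_1,A_2$ satisfy (i)–(iii). Let $Z_i$ be the set of signatures of the threats of $A_i$. It is regular, being a finite-state image of a regular set. By Proposition IV.3, $A_2$ obeys $\theta_2$, so $A_2\subseteq A_{\theta_2}(Z)$. Together with (iii) and Proposition IV.3, this shows that $A_1$ obeys $\theta_1$. Now (i) gives $\Psi(Z)$.

Conversely, if $\Psi$ is satisfiable, compute a regular solution $Z$ and put $A_i=A_{\theta_i}(Z)$. Conditions (i) and (iii) are immediate. Any threats $h_1\in A_1$ and $h_2\in A_2$ satisfy the hypothesis of Proposition IV.3 in at least one order. Each respects the signature of the other, so (ii) holds. ∎

**Step 3: Covers of any size without maskable events**

*Theorem IV.2.* If $\Sigma_c\cap\Sigma_{s,a}\subseteq\Sigma_{c,a}$, then Problem 1 is solvable for all $k$.

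*Proof:* Every event of $\Sigma_c-\Sigma_{c,a}$ is reported truthfully. Therefore
$$N(h)=\mathrm{dec}(w^-(h))\cup w^-(h)N_0(h),$$
and $C(h)$ depends only on $\mathrm{sig}(h)$.

Let $\mathrm{Exp}(E,Z_i)$ say that some $(u,\alpha,\beta)\in Z_i$ has $\mathrm{dec}(u)\cup u\alpha\subseteq E$ and $u\beta\cap E=\varnothing$. Let $\theta_i$ say that $\mathrm{sig}(h)\in Z_i$. Consider the formula
$$\bigwedge_{i\le k}\mathrm{Ex}_{\theta_i}(Z)\ \wedge\ \forall E\Big(E^\downarrow\subseteq E\subseteq E^\uparrow\Rightarrow\bigvee_{i\le k}\big(\mathrm{Dam}_{\theta_i}(E,Z)\wedge\neg\mathrm{Exp}(E,Z_i)\big)\Big).$$
For regular $Z$, Fact 1 shows that its truth is unchanged if $E$ ranges over regular sets only. Hence the signature sets of the threats of a cover satisfy it. Conversely, for a regular solution $Z$, the attackers $A_{\theta_i}(Z)$ form a cover. ∎

**Step 4: Computing $\kappa$ for sensor attacks on uncontrollable events**

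In this step we assume
$$\Sigma_{c,a}=\varnothing\quad\text{and}\quad\Sigma_{s,a}\cap\Sigma_c=\varnothing.\tag{$*$}$$
Then $N(h)=\mathrm{dec}(w(h))$ for all histories, and $N^d(h)=N(h)$ for the damaging ones. Since $F(h)\subseteq N(h)$, every threat has $F(h)=\varnothing$. So a threat has $w(h)\notin L_o$ and cannot be extended. In particular, the truthful attacker has no threat.

For damaging $h$, the set $N(h)$ is nonempty because a safe supervisor exists. Let $\mathrm{last}(h)$ be its longest element, so that $N(h)=\mathrm{dec}(\mathrm{last}(h))$.

**Procedure 1:** Put $E_1=E^\uparrow$. In round $j=1,2,\dots$:

1. Compute the greatest attacker $A_j$ having no threat $h$ with $N(h)\subseteq E_j$.
2. If $A_j$ damages $E^\downarrow$, stop.
3. Put $E_{j+1}=E_j-\{\mathrm{last}(h): h\in A_j\text{ damaging}\}$.

Each round is effective by Proposition IV.1. Call two supervisors *incompatible* if no attacker succeeds against both.

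*Theorem IV.3.* Under $(*)$, $\kappa$ equals the number of rounds of Procedure 1, finite or infinite. If it is finite, then $A_1,\dots,A_\kappa$ is a cover, and $\kappa$ is also the largest size of a set of pairwise incompatible supervisors.

*Proof:* If round $j$ does not stop, then none of the removed decisions lies in $E^\downarrow$, since $O$ is prefix-closed. So $E_{j+1}\in\mathcal E$, and $A_j$ does not damage $E_{j+1}$.

An attacker that succeeds against $E_i$ is contained in $A_i$. It therefore does not damage any $E_j$ with $j>i$. Thus a cover needs a separate member for each round, and the $E_j$ are pairwise incompatible.

Suppose that the procedure stops, and let $E\in\mathcal E$. Deleting from $E$ all $v$ with $\mathrm{dec}(v)\not\subseteq E$ does not change which histories occur. So assume that $E$ has no such $v$.

Let $j$ be the last round with $E\subseteq E_j$. Then $A_j$ is covert against $E$. If $j$ is the final round, then $A_j$ damages $E\supseteq E^\downarrow$. Otherwise $E$ contains $\mathrm{last}(h)$, and hence $N(h)$, for some damaging $h\in A_j$. So the $A_j$ form a cover. Finally, no pairwise incompatible set is larger than a cover. ∎

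It remains to decide termination. We record the dependencies of the iteration in a graph and bound its paths, an idea used for boundedness problems in [14], [15].

*Theorem IV.4.* Under $(*)$, $\kappa\in\{1,2,\dots,\infty\}$ is computable.

*Proof:* Define $E_j$ and $A_j$ for all $j$ by ignoring the stopping rule. We must decide whether some $A_j$ damages $E^\downarrow$.

In this proof, the position of a history $h$ is the node $w(h)$ together with the state of $\mathcal D$. Let $W_j$ be the greatest closed set when the bad positions are the threats at nodes $w$ with $\mathrm{dec}(w)\subseteq E_j$. Then $A_j$ consists of the histories that stay in $W_j$. We use three kinds of *claims*:

- $\mathrm{safe}(p)$ holds at level $j$ if $p\in W_j$.
- $\mathrm{reach}(p)$ holds at level $j$ if $p$ is the position of a history in $A_j$.
- $\mathrm{cut}(w)$ holds at level $j$ if $N(h)\subseteq\mathrm{dec}(w)$ for some damaging $h\in A_j$.

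All claims are monotone in $j$. The attacker $A_j$ damages $E^\downarrow$ iff $\mathrm{cut}(o)$ holds at level $j$ for some $o\in O$. A threat position at $w$ has $\mathrm{dec}(w)\subseteq E^\uparrow$. It therefore lies in $W_j$ iff $j\ge2$ and $\mathrm{cut}(w)$ holds at level $j-1$.

A *certificate* is a directed graph on a set of claims that includes $\mathrm{cut}(o)$ for some $o\in O$. Its edges are as follows.

1. If $p$ is not a threat, then for each possible event, $\mathrm{safe}(p)$ points to $\mathrm{safe}(p')$ for one successor $p'$ under that event.
2. If $p$ is a threat at $w$, then $\mathrm{safe}(p)$ points to $\mathrm{cut}(w)$. This edge is *costly*.
3. $\mathrm{reach}(p)$ points to $\mathrm{safe}(p)$. Unless $p$ is initial, it also points to $\mathrm{reach}(p')$ for one predecessor $p'$.
4. $\mathrm{cut}(w)$ points either to $\mathrm{reach}(p)$ for a damaging position $p$ at $w$, or to $\mathrm{cut}(w')$. Here $w'$ is the parent of $w$ or a child $w\sigma$ with $\sigma\notin\Sigma_c$.

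We also require that no infinite path consists only of reach claims or only of cut claims. The *cost* is the supremum of the number of costly edges on a path. We show that $\kappa<\infty$ iff some certificate has finite cost.

Given a certificate, we prove by induction on $j$ that a claim holds at level $j$ if every path from it has fewer than $j$ costly edges. The positions of such safe claims form a closed set for level $j$, by rules 1 and 2 and the induction hypothesis. Such reach claims then hold by rule 3. Such cut claims hold by rule 4, because $\mathrm{dec}(w')\subseteq\mathrm{dec}(w)$. Hence finite cost gives $\kappa<\infty$.

Conversely, let $\kappa<\infty$. Take all claims that hold at level $\kappa$. For a claim whose least level is $j$, choose its edges as follows.

- In rule 1, choose successors in $W_j$.
- In rule 3, choose the predecessor on a shortest path from the initial position inside $W_j$.
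- In rule 4, choose the first edge of a shortest chain of such edges that ends in a reach claim holding at level $j$. A chain exists: for a witness $h$, go up from $w$ to $\mathrm{last}(h)$ and then down to $w(h)$.

Least levels never increase along edges, and they decrease along costly edges. Between two reach claims or two cut claims, either the least level or the shortest length decreases. So this is a certificate of cost less than $\kappa$.

There are boundedly many claims per node, and edges join equal or adjacent nodes. Certificates are therefore the tuples $Z$ satisfying an MSO formula. The cost is finite iff two conditions hold:

- No costly edge lies on a cycle.
- The finite chains of sources of costly edges, ordered by reachability, occupy node sets of bounded size.

The first condition is expressible in MSO, and the second has the form $\mathsf BX\,\chi(X,Z)$. Fact 2 thus decides whether $\kappa<\infty$. If so, Procedure 1 computes $\kappa$. ∎

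## V. Undecidability for Three Attackers

### A. Main idea

A maskable event lets an attacker read a supervisor's commands without changing what the supervisor observes. Different attackers can therefore read different parts of one command sequence. Two attackers will be questioned separately about a tiling, and a third will succeed whenever the questions are inconsistent. The test is repeated so that two players who share a tiling never both fail on consistent questions. Without a tiling, any finite number of players can be made to fail together.

### B. Reduction

Fix a tile set with $T=\{1,\dots,m\}$, and let $R_\circ$ be equality on $T$. We may assume that $R_\to$ and $R_\uparrow$ are nonempty. Otherwise there is no tiling, and we substitute the untileable set with $T=\{1,2\}$ and both relations equal to $\{(1,2)\}$.

**Step 1: The tiling test**

An *address* is a word $z\in\{\circ,\to,\uparrow\}^+$. Its *cell* is the pair consisting of its numbers of letters $\to$ and $\uparrow$. We build the following words.

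- A *round* is an address followed by a tile.
- A *group* is a nonempty sequence of rounds followed by $\#$.
- A *script* is a nonempty sequence of groups followed by $\dashv$.

Let $\Delta$ be the alphabet of scripts.

A pair of rounds $(zt,z't')$ is a *violation* if, for some $d\in\{\circ,\to,\uparrow\}$, the word $z'$ arises from $z$ by replacing one $\circ$ with $d$, and $(t,t')\notin R_d$. Scripts $x_1,x_2$ are *matched* if their groups and rounds correspond one to one, in order, and every pair of corresponding rounds is a violation. Matched scripts are aligned letter by letter. A finite automaton reading two scripts in parallel can check whether they are matched.

We code letters by blocks of bits indexed by $\{1,2\}\times\Delta$. The string $\mathrm{code}_i(x)$ replaces each letter $\delta$ of $x$ by the block whose only 1 is at $(i,\delta)$. For bit strings, $u\vee u'$ is the bitwise disjunction after padding the shorter one with zeros. We write $u\preceq s$ if $|u|\le|s|$ and each bit of $u$ is at most the corresponding bit of $s$. The language
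$$L_0=\{\mathrm{code}_1(x_1)\vee\mathrm{code}_2(x_2): x_1,x_2\text{ are scripts that are not matched}\}$$
is regular.

A *strategy* is a map $f:\{0,1\}^+\to T$. In role $i\in\{1,2\}$, a round $zt$ that follows the prefix $y$ of a script is a *hit* if $f(\mathrm{code}_i(yz))=t$. For a script $x$:

- $\mathrm{code}_1(x)$ *traps $f$ in role 1* if some group of $x$ consists entirely of hits.
- $\mathrm{code}_2(x)$ *traps $f$ in role 2* if every group of $x$ contains a hit.

*Proposition V.1.*

(a) If there is a doubly periodic tiling, then there are finite-state strategies $f_1,f_2$ such that $u_1\vee u_2\in L_0$ whenever each $u_i$ traps $f_i$ in role $i$.

(b) If there is no tiling, then for all finite sets $\Phi_1,\Phi_2$ of strategies there is a finite bit string $s$ with two properties. Every $f\in\Phi_i$ is trapped in role $i$ by some $u\preceq s$, and no $u\preceq s$ lies in $L_0$.

(c) For every finite or infinite bit string $s$, either some $u\preceq s$ lies in $L_0$, or in one of the two roles some finite-state strategy is trapped by no $u\preceq s$.

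*Proof:* (a) Let both strategies answer with the tile at the cell of the current address. This only requires counting modulo the periods. Suppose that two matched scripts trapped them. A group of hits for $f_1$ would contain a hit for $f_2$. In that round both tiles come from the tiling, so the round is not a violation. This is a contradiction.

(b) By König's lemma, some $n\times n$ square cannot be tiled. Address its cells by the words $\to^{\alpha}\circ^{n-\alpha}\uparrow^{\beta}\circ^{n-\beta}$, where $0\le\alpha,\beta<n$. We may assume that $\Phi_1$ and $\Phi_2$ are nonempty. We build two scripts with one group for each $f\in\Phi_1$ and, within each group, one round for each $g\in\Phi_2$.

Let $y_1,y_2$ be the prefixes built before the round for $(f,g)$. The maps
$$z\mapsto f(\mathrm{code}_1(y_1z)),\qquad z\mapsto g(\mathrm{code}_2(y_2z))$$
assign tiles to the square. Either they differ at some cell, or they coincide and break an adjacency relation. In both cases there is a violation $(zt,z't')$ in which $t$ is the answer of $f$ and $t'$ is the answer of $g$. Append these two rounds.

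The resulting scripts $x_1,x_2$ are matched. Each $f$ has only hits in its own group, and each $g$ has a hit in every group. Put $s=\mathrm{code}_1(x_1)\vee\mathrm{code}_2(x_2)$. A script $x$ with $\mathrm{code}_i(x)\preceq s$ is a prefix of $x_i$, and hence equals $x_i$. So no $u\preceq s$ lies in $L_0$.

(c) Let $X_i$ be the set of scripts $x$ with $\mathrm{code}_i(x)\preceq s$. If some $X_i$ is empty, any strategy works in role $i$. If some pair in $X_1\times X_2$ is not matched, the first alternative holds.

Otherwise all these scripts have the same layout. Let $T_i(r)$ be the set of tiles that end round $r$ in members of $X_i$. The set $X_i$ is closed under changing this tile within $T_i(r)$. Since every $R_d$ is nonempty, $T_1(r)$ and $T_2(r)$ cannot both equal $T$.

Let $f_i$ answer outside $T_i(r)$ in round $r$ whenever it can. This strategy is finite-state, as the layout is fixed. If every group has a round with $T_1(r)\ne T$, then $f_1$ is never trapped. Otherwise some group has $T_2(r)\neq T$ in all its rounds, and $f_2$ is never trapped. ∎

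**Step 2: Construction of the plant**

Take complete deterministic finite automata $M_0,M_1,M_2$ over $\{0,1\}\times T$, with disjoint state sets. The automaton $M_0$ accepts when the string of first components lies in $L_0$. For $i=1,2$, $M_i$ reads the bits of $u$, each paired with a strategy's answer on the prefix ending at that bit. It accepts iff $u$ traps the strategy in role $i$. Because of the end marker, all three languages are prefix-free and exclude $\varepsilon$.

Let
$$\Sigma=\Sigma_o=\{a,c,e\},\quad\Sigma_c=\{c\},\quad\Sigma_{s,a}=\{a,c\},\quad\Sigma_{c,a}=\varnothing,\quad O=\{\varepsilon,a,ac\}.$$
The initial state is $q_0$, and $Q_d=\{\mathit{dmg}\}$. The state $\mathit{end}$ is a harmless deadlock. The transitions are as follows.

1. $q_j\xrightarrow{a}q_{j+1}$ for $0\le j<4$. Also $q_1\xrightarrow{c}n_0$, and $q_{i+2}\xrightarrow{c}r_i$ for $i=0,1,2$.
2. $n_0\xrightarrow{e}n_1\xrightarrow{a}n_0$.
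3. Every $a$- or $c$-transition still missing at $q_0,\dots,q_4,n_0,n_1,\bot$ leads to $\bot$.
4. From $r_i$, the event $e$ leads to the initial state of $M_i$. From $r_1$ and $r_2$, the event $a$ leads to $\mathit{dmg}$.
5. For each non-accepting state $p$ of $M_i$, each $b\in\{0,1\}$ and each $j\in T$:
   - $p\xrightarrow{a}(p,0,1)$ and $p\xrightarrow{c}(p,1,1)$;
   - $(p,b,j)\xrightarrow{a}(p,b,j+1)$ if $j<m$, and $(p,b,m)\xrightarrow{e}\mathit{end}$;
   - $(p,b,j)\xrightarrow{c}[p,b,j]\xrightarrow{e}p'$, where $p'$ is the successor of $p$ in $M_i$ under $(b,j)$.
6. From the accepting states of $M_0$, the event $a$ leads to $\mathit{dmg}$. From those of $M_1$ and $M_2$, the event $e$ leads to $\mathit{end}$.

Call a passage through rule 5 a *frame*. Its first event supplies the bit $b$. The attacker selects the tile $j$ by the moment at which it lets a report through, because $c$ cannot follow a deletion.

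For $t\ge1$ put $w_t=ac(ea)^{t-1}e$. By rules 2 and 3,
$$\text{for }v\in\{a,c\}^*,\qquad w_tve\in L_o\iff v=a.\tag{1}$$
The *tape* $s(E)$ of a supervisor $E$ is the following bit string. Its length is the largest $\ell\le\infty$ such that $w_tac\in E$ for all $t\le\ell$. Its $t$-th bit is 1 iff $w_tc\in E$.

For a finite bit string $s$, put
$$E_s=\{ac\}\cup\{w_tac:t\le|s|\}\cup\{w_tc:t\le|s|,\ s_t=1\}.$$
These decisions lead to $n_0$ or $\bot$, from which damage is unreachable. Hence $E_s\in\mathcal E$.

**Step 3: Attackers and strategies**

Put $g_i=(a,\varepsilon)^{i+1}(a,a)$ for $i=0,1,2$.

*Proposition V.2.* For each finite-state strategy $f$ there are attackers $A(0,f)$, $A(1,f)$, $A(2,f)$ such that, for all $E\in\mathcal E$:

- $A(0,f)$ succeeds against $E$ iff some $u\preceq s(E)$ lies in $L_0$;
- for $i=1,2$, $A(i,f)$ succeeds against $E$ iff no $u\preceq s(E)$ traps $f$ in role $i$.

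*Proof:* The attacker $A(i,f)$ follows $g_i(c,c)$. If the plant departs from this history, the attacker deletes that event and all later ones. The plant then executes only $a$, and there is neither damage nor exposure. The history $g_i(c,c)$ occurs under every $E$, because $ac\in E^\downarrow$. It leads to $r_i$, so $A(1,f)$ and $A(2,f)$ damage every $E$.

In frame $t$, let $u$ be the bits supplied so far, including the current one. The attacker reports the $f(u)$-th event of the frame as $a$. It deletes all other compromised events.

By induction, frame $t$ starts with the reported word $w_t$. Bit 0 can always be supplied, and bit 1 can be supplied iff $w_tc\in E$. After the first event, $c$ can occur only at $(p,b,f(u))$, and it can occur there iff $w_tac\in E$. If it does not occur, the plant runs to $\mathit{end}$. In both cases the monitor accepts the frame.

Hence the runs of $M_i$ that can be realized are exactly those on strings $u\preceq s(E)$ with the answers of $f$. An accepting state of $M_0$ leads to damage. An accepting state of $M_1$ or $M_2$ emits a second consecutive $e$, which exposes the attacker by (1). There is no other exposure. ∎

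*Proposition V.3.* Every attacker $A$ satisfies one of the following, where $s$ ranges over finite bit strings.

(A) $A$ succeeds against $E_s$ only if some $u\preceq s$ lies in $L_0$.

(B) There are $i\in\{1,2\}$ and a strategy $f$, both independent of $s$, such that $E_s$ exposes $A$ whenever some $u\preceq s$ traps $f$ in role $i$.

*Proof:* The only decision of $E_s$ that contains no $e$ is $ac$, and $c$ cannot follow a deletion. So under $E_s$ the plant enters $r_i$ only through a history $g_i(c,\rho)$. If $A$ contains such a history with $\rho\ne c$, then the next $e$ exposes $A$ under every $E_s$, and (A) holds vacuously. Assume that it contains none.

*Case 1: $g_1,g_2\notin A$.* A damaging run under $E_s$ must reach an accepting state of $M_0$. It therefore supplies a string $u\in L_0$. Each of its frames is accepted by the monitor. By (1), frame $t$ starts with the reported word $w_t$ and reports exactly $ae$.

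A bit 1 in frame $t$ requires $w_tc\in E_s$. The event $c$ that closes the frame directly follows the report $a$, so it requires $w_tac\in E_s$. Hence $u\preceq s$, and (A) holds.

*Case 2: $g_i\in A$ for some $i\in\{1,2\}$.* We define $f$ together with histories $h_u\in A$, starting from $h_\varepsilon=g_i(c,c)(e,e)$. Whenever $h_u$ is defined, it will have three properties:

- Its reported word is $w_{|u|+1}$.
- It occurs under every $E_s$ with $u\preceq s$.
- It ends in the state $p$ that $M_i$ reaches on $u$ with the answers of $f$.

Suppose that $h_u$ is defined and $p$ is not accepting. For $b\in\{0,1\}$, let the plant supply the bit $b$ and then execute $a$ repeatedly. At each step fix one report allowed by $A$, which exists by Definition III.1.

If the first nonempty report is $a$, made on entering $(p,b,j)$, put $f(ub)=j$ and let the plant continue with $ce$. Otherwise let it continue to $(p,b,m)$ and execute $e$. Under every $E_s$ with $ub\preceq s$, this run proceeds until it is completed or the monitor rejects a report. The plant stays outside $Q_d$ throughout.

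If the frame reports exactly $ae$, we have obtained $h_{ub}$. If not, then by (1) every $E_s$ with $ub\preceq s$ exposes $A$. Give $f$ arbitrary values wherever it remains undefined.

Now let $u\preceq s$ trap $f$ in role $i$. By prefix-freeness, no proper prefix of $u$ leads to an accepting state. So either $E_s$ exposes $A$ along a prefix of $u$, or $h_u$ is defined and ends in an accepting state. In the latter case the next $e$ exposes $A$. Hence (B) holds. ∎

**Step 4: Conclusion of the reduction**

*Theorem V.1.* No algorithm accepts all instances with $\kappa\le3$ and rejects all instances with $\kappa=\infty$. This remains true for instances in which

- there are three events, all observable and exactly one controllable,
- there are no actuator attacks,
- $O$ consists of the prefixes of one run of length two, and
- every safe consistent supervisor is vulnerable.

In particular, Problem 1 is undecidable for every fixed $k\ge3$, and so is the finiteness of $\kappa$.

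*Proof:* The plant is computable from the tile set. Every $E\in\mathcal E$ is vulnerable by Propositions V.1(c) and V.2.

Suppose that there is a doubly periodic tiling, and take $f_1,f_2$ from Proposition V.1(a). If both $A(1,f_1)$ and $A(2,f_2)$ fail against $E$, then their strategies are trapped by strings $u_1,u_2\preceq s(E)$. The string $u_1\vee u_2\preceq s(E)$ lies in $L_0$, so $A(0,f_1)$ succeeds. Thus $\kappa\le3$.

Suppose that there is no tiling, and take any finite set of attackers. For those of type (B), collect their strategies in $\Phi_1$ and $\Phi_2$ according to their roles. Let $s$ be given by Proposition V.1(b). Then $E_s$ exposes the attackers of type (B), and those of type (A) do not succeed against it. Thus $\kappa=\infty$.

The theorem now follows from Fact 3. ∎

An adversary without an insider might draw its attacker at random. Let
$$\mathrm{val}=\sup_\mu\ \inf_{E\in\mathcal E}\ \mu\{A: A\text{ succeeds against }E\},$$
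where $\mu$ ranges over probability distributions on the countable set of attackers.

*Corollary V.1.* No algorithm distinguishes $\mathrm{val}\ge1/3$ from $\mathrm{val}=0$.

*Proof:* If $\kappa\le3$, draw uniformly from a smallest cover. Suppose that $\kappa=\infty$, and fix $\mu$ and $\eta>0$. Some finite set of attackers has mass above $1-\eta$. Against some supervisor all its members fail, so the infimum is below $\eta$. ∎

## VI. Conclusions

We have studied how many attackers are needed to cover all safe supervisors consistent with a set of observations. We assumed that controllable events are observable and that attack operations are completed. Whether one leaked bit suffices is decidable. Whether two bits suffice, or any finite number, is not.

For sensor attackers, the least number of attackers is computable if no compromised event is controllable. It is uncomputable once one such event is allowed. With actuator attacks and no maskable event, we decide $\kappa\le k$ for each $k$, but we leave open whether the finiteness of $\kappa$ is decidable. We have also not determined the complexity of the decidable cases.
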